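# Noise-Calibrated Gradient Estimation in Every Norm: Making the Dimension Additive in Geometry-Aware Optimization under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware optimizers give each layer its own norm and move along the output of a linear minimization oracle (LMO). Noise-adaptive variants such as LANTON measure each layer's gradient noise in the dual norm. In a general norm, however, averaging $n$ gradients need not reduce the noise by a factor $\sqrt n$. The known complexity bounds therefore multiply the stochastic term by a factor that can be as large as the layer dimension $d$.

We show that, for **every** norm, this product can be replaced by a sum when the noise is symmetric. Given $n=\tilde\Omega(d)$ samples whose noise has mean dual norm $\sigma$, our estimator finds the gradient within $\tilde O(\sigma/\sqrt n)$ with probability $0.9$. It needs no variance, no density and no knowledge of $\sigma$. For $L$-smooth objectives with initial gap $\Delta_1$, the resulting LMO method finds an $\epsilon$-stationary point with $\tilde O\big(\Delta_1L\epsilon^{-2}(d+\sigma^2\epsilon^{-2})\big)$ stochastic gradients. Skewed noise with finite variance and a law independent of the iterate costs only a further $O(d\sigma^2\epsilon^{-2})$ gradients. We also show that the $\epsilon^{-4}$ term is necessary whenever the dual norm has a sufficiently large nearly Euclidean subspace. Our results concern oracle complexity, and we leave open whether the additive $d$ is needed.

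## 1 Introduction

The choice of norm has become part of optimizer design. Muon (Jordan et al., 2024) uses the spectral norm for hidden layers. Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) allow an arbitrary norm in each layer. Hao et al. (2025) observed that gradient noise varies across layers and during training. Their method, LANTON, tracks the dual norm of a difference $G-\tilde G$ of two stochastic gradients and uses it to set layerwise learning rates.

The guarantee for LANTON holds in arbitrary norms, but its stochastic term is multiplied by norm-equivalence constants. Its authors list this dimension dependence as a limitation. The dependence is a real property of averaging. Let the dual norm be $\ell_1$ on $\mathbb R^d$, and let the noise be $\pm\sigma$ in one uniformly random coordinate. This noise is symmetric and has norm exactly $\sigma$. Yet the mean of $n\ge d$ samples has error of order $\sigma\sqrt{d/n}$.

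In this example a coordinatewise median removes the noise. A general norm has no preferred coordinates, and it is unclear what should replace the median. This leads to our question: *does the dual norm of the noise control the stochastic cost of optimization in every geometry?*

For symmetric noise we answer yes, up to logarithms, once each step uses about $d$ samples. Our method is called *LANCE: LAyer-wise Noise-Calibrated Estimation*. Under symmetry, $(G-\tilde G)/2$ has exactly the law of the noise in $(G+\tilde G)/2$. LANCE uses these differences to fit a denoiser for each layer. Our contributions are as follows.

- For every norm on $\mathbb R^d$ and every symmetric noise law with mean norm $\sigma$, we estimate the center within $O(\sigma\log^4n/\sqrt n)$, with probability $0.9$, provided $n\gtrsim d\log^{14}n$ (Theorem 5.3).
- For arbitrary layer norms and symmetric, state-dependent noise, we obtain complexity $\tilde O\big(\Delta_1L\epsilon^{-2}(d+\sigma^2\epsilon^{-2})\big)$. Here $\sigma$ bounds the sum of the layerwise noise levels. A variant covers skewed, state-independent noise with finite variance (Theorem 5.4).
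- We prove an $\Omega(\Delta_1L\sigma^2\epsilon^{-4})$ lower bound with Gaussian noise, for all randomized algorithms that use only stochastic gradients. It requires the dual norm to have a nearly Euclidean subspace of dimension $\tilde\Omega(\Delta_1L\epsilon^{-2})$ (Theorem 5.5).

## 2 Related Work

Analyses of LMO methods usually follow Cutkosky and Mehta (2020) and bound the error of a linear average of gradients. Hübler et al. (2026) obtain dimension-free rates when the dual norm is uniformly smooth. Zhang and Lin (2026) treat all norms through a martingale type constant, which can be of order $\sqrt d$. For $m\times m$ matrices with finite nuclear-norm variance, these two papers identify the complexity as $\Theta(m\Delta_1L\sigma^2\epsilon^{-4})$ when $m$ is large. Some restriction on the noise is therefore necessary for a result like ours.

A second line of work exploits symmetric noise through signs, clipping or normalization (Bernstein et al., 2019; Jakovetić et al., 2023; Armacki et al., 2025). It assumes unimodality or a density that is positive near zero, and it works in coordinatewise or Euclidean geometry. Our reduction from state-independent noise to symmetric noise is that of Armacki et al.

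A third line concerns location estimation. For general norms, Lugosi and Mendelson (2019) obtain sub-Gaussian deviations, but their bound retains the error scale of linear averaging. Symmetry permits nonlinear estimators (Huber, 1964; Stone, 1975). Gupta et al. (2023a,b) combine Gaussian smoothing with a score step, for an unknown symmetric law on the line and for a known law in high dimension. We use that idea, together with denoising score matching (Vincent, 2011) and denoising by projection onto a convex body (Chatterjee, 2014).

Finally, our geometric step adapts the trace-duality argument of Lewis (1979) and Figiel and Tomczak-Jaegermann (1979), and relies on Pisier's $K$-convexity bound (Pisier, 1989). Dadush et al. (2018) use related optimization over Gaussian covariances in discrepancy theory.

## 3 Preliminaries

We minimize $f(X)=\mathbb E[F(X;\xi)]$ over $X=[X^1,\dots,X^p]$, where $X^\ell\in\mathbb R^{d_\ell}$. Let $d=\max_\ell d_\ell$, and assume $f(X_1)-\inf f\le\Delta_1$. Each oracle call returns a stochastic gradient computed from a fresh independent sample.

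**Notations.** Layer $\ell$ has an arbitrary norm $\|\cdot\|_{(\ell)}$ with dual $\|\cdot\|_{(\ell)*}$. We set $\|X\|=\max_\ell\|X^\ell\|_{(\ell)}$, so that $\|G\|_*=\sum_\ell\|G^\ell\|_{(\ell)*}$. When discussing one layer we drop $\ell$ and call its dimension $d$. The Euclidean norm is $|\cdot|$, and $\gamma$ is a standard Gaussian vector. The letters $C,c$ denote positive universal constants. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors.

**Linear Minimization Oracle.** The oracle returns $\mathrm{LMO}(u)\in\arg\min_{\|x\|\le1}\langle u,x\rangle$.

**Gaussian Width.** For a covariance $S$ on gradient space, define
$$W(S)=\big(\mathbb E\|S^{1/2}\gamma\|_*^2\big)^{1/2}.$$
Working *in $S$-coordinates* means applying $S^{-1/2}$ to gradients and $S^{1/2}$ to parameters, and carrying the two norms along. The norms remain dual, and $S$ becomes $I$. We write $\kappa=C\log(d+1)\ge1$ for the constant in Lemma A.2.

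## 4 Our Method

**Algorithm 1: LANCE.** Input: $X_1,\eta,n,T$. For $t=1,\dots,T$:

1. Draw $n$ stochastic gradients at $X_t$.
2. For each layer $\ell$, apply Algorithm 2 to their $\ell$-th blocks to obtain $\hat G_t^\ell$.
3. Set $X_{t+1}^\ell=X_t^\ell+\eta\,\mathrm{LMO}(\hat G_t^\ell)$.

**Algorithmic Framework.** The estimator splits its $n$ samples into disjoint pairs $(G,\tilde G)$. Each pair is used once, either as a *signal* $(G+\tilde G)/2$ or as a *reference* $(G-\tilde G)/2$. The estimator maintains a guess $m_j$ and a covariance $S_j$ that describes the shape of its error. Each round corrects $m_j$ and shrinks $S_j$. The parameters are
$$q=\lceil\log_2(2d)\rceil,\qquad J=\lceil12000\log^2n\rceil,\qquad N=\lfloor n/(8J)\rfloor .$$
Given a noise radius $r>0$, progress is measured by
$$\Phi(S)=\min\Big\{\operatorname{tr}\big((S'^{-1}S)^q\big):\ S'\succ0,\ W(S')\le8\kappa r\Big\}.\tag{1}$$
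The minimum is attained, because the feasible set is bounded and the objective diverges as $S'$ becomes singular. Its value does not depend on the coordinates.

**Algorithm 2: Estimation in one layer.**

1. Let $r$ be the largest dual norm among $100$ references, and let $\mathcal K=\{x:\|x\|_*\le r\}$. Let $m_0$ be one signal. If $r=0$, return $m_0$.
2. In coordinates where $|x|\le\|x\|_*\le\sqrt d\,|x|$, which exist by John's theorem, set $S_0=Nr^2I$.
3. For $j=0,\dots,J-1$, work in $S_j$-coordinates:
   - **(a)** If $\Phi(S_j)\le2d$, return $m_j$.
   - **(b)** Let $V^2$ attain (1), with $V\succ0$. Let $A=V^{-2q}P$, where $P$ is the spectral projection of $V$ onto eigenvalues at most $1$.
   - **(c)** Let $\rho(v)$ be the unit vector pointing to $A^{1/2}v$ from its Euclidean projection onto $A^{1/2}\mathcal K$. Set $\rho(v)=0$ if these points coincide.
   - **(d)** Draw $N$ references $z_i$ and Gaussians $\gamma_i$. With $\rho_i=\rho(z_i+\gamma_i)$, compute
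   $$\hat R=\frac1N\sum_i\rho_i\rho_i^\top+\frac Id,\qquad \hat M=\frac1N\sum_i\rho_i\gamma_i^\top,\qquad \Gamma=\hat M^\top\hat R^{-1},\qquad\hat B=\Gamma\hat M .$$
   If $\|\hat B\|_{\rm op}>3/2$, return $m_j$.
   - **(e)** Draw $N$ signals $y_i$ and Gaussians $\gamma_i'$. Set
   $$m_{j+1}=m_j+\frac1{2N}\sum_i\Gamma\rho(y_i-m_j+\gamma_i'),\qquad S_{j+1}=I-\hat B/2 .$$
4. Return $m_J$.

**Choice of Weights and Calibration.** Step (b) selects directions in which the noise ball $\mathcal K$ is thin compared with the added Gaussian. In these directions, projecting onto the ball removes much of the noise and leaves much of the Gaussian. Step (d) regresses the Gaussian on what is left. The fitted map responds to a small shift of its input as it does to the Gaussian, so step (e) recovers part of the current error.

**Comparison with Other Optimizers.** Muon, Scion and LANTON apply the LMO to a linear average of gradients. LANTON also reduces $G-\tilde G$ to one number per layer. LANCE uses the whole difference vector and applies the LMO to a nonlinear estimate. It manipulates $d\times d$ matrices, so we do not propose it as a practical optimizer for large networks.

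## 5 Analysis

**Assumption 5.1.** For all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$.

This allows coupling between layers. It follows from the layerwise smoothness assumption of Hao et al. (2025), with $L=\sum_\ell L_\ell$.

**Assumption 5.2.** The noise $\zeta_\ell(X)=\nabla_\ell F(X;\xi)-\nabla_\ell f(X)$ satisfies one of the following.

- **(i) Symmetric noise.** For all $X$ and $\ell$, the vectors $\zeta_\ell(X)$ and $-\zeta_\ell(X)$ have the same law, and $\sigma_\ell(X):=\mathbb E\|\zeta_\ell(X)\|_{(\ell)*}<\infty$.
- **(ii) State-independent noise.** For all $\ell$, the law of $\zeta_\ell(X)$ does not depend on $X$, has mean zero, and satisfies $\sigma_\ell^2:=\mathbb E\|\zeta_\ell\|_{(\ell)*}^2<\infty$.

Under (i) the law may change arbitrarily with $X$, may be discrete, and may have infinite variance. Neither case requires a lower bound on the noise.

**Theorem 5.3 (Estimation in every norm).** *Let $\|\cdot\|_*$ be any norm on $\mathbb R^d$. Let $G_1,\dots,G_n$ be i.i.d. and symmetric about $g$, with $\mathbb E\|G_1-g\|_*\le\sigma$. If $n\ge3$ and $n\ge Cd\log^{14}n$, then with probability at least $0.9$ the output $\hat G$ of Algorithm 2 satisfies*
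$$\|\hat G-g\|_*\le\frac{C\sigma\log^4n}{\sqrt n}.$$

Gaussian noise along a line shows that the rate $\sigma/\sqrt n$ cannot be improved in any norm. We have not optimized the powers of the logarithm.

**Theorem 5.4 (Optimization in every norm).** *Suppose Assumption 5.1 holds. Let $n$ be as in Theorem 5.3, and let $\eta=\sqrt{2\Delta_1/(LT)}$.*

*(a) Under Assumption 5.2(i), Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\sum_{\ell=1}^p\mathbb E\|\nabla_\ell f(X_t)\|_{(\ell)*}\le2\sqrt{\frac{\Delta_1L}T}+\frac{C\log^4n}{\sqrt n}\cdot\frac1T\sum_{t=1}^T\sum_{\ell=1}^p\mathbb E\,\sigma_\ell(X_t).\tag{2}$$
*If $\sum_\ell\sigma_\ell(X)\le\sigma$ for all $X$ and $0<\epsilon\le\sqrt{\Delta_1L}$, then suitable $n$ and $T$ make the left side at most $\epsilon$ using*
$$\tilde O\Big(\frac{\Delta_1L}{\epsilon^2}\Big(d+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\tag{3}$$
*oracle calls.*

*(b) Under Assumption 5.2(ii), let $\sigma=\sum_\ell\sigma_\ell$, and let $\bar G$ be the mean of $n_0$ gradients drawn once at $X_1$. Apply Algorithm 2 to differences of fresh gradients at $X_t$ and $X_1$, and add $\bar G$ to its output. Then (2) holds with $\sigma_\ell(X_t)$ replaced by $\sigma_\ell$ and with the extra term $3\sigma\sqrt{d/n_0}$. The complexity is (3) plus $O(d\sigma^2/\epsilon^2)$.*

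For finite-variance noise, minibatch averaging gives the stochastic term $d\Delta_1L\sigma^2\epsilon^{-4}$ in the worst norm. Bound (3) removes the factor $d$, up to logarithms, once $\sigma^2/\epsilon^2\ge d$. At coarser accuracies the additive term dominates, and averaging may be better for a particular norm. Only the batch sizes depend on $\sigma$.

**Theorem 5.5 (Lower bound).** *Let $0<\epsilon\le c\min\{\sigma,\sqrt{\Delta_1L}\}$. Suppose a linear map $E$ from $\mathbb R^k$ to gradient space satisfies $|y|\le\|Ey\|_*\le2|y|$ for all $y$, where*
$$k\ge C\frac{\Delta_1L}{\epsilon^2}\log\frac{\Delta_1L\sigma^2}{\epsilon^4}.$$
*Consider any randomized algorithm that observes only stochastic gradients and makes at most $c\Delta_1L\sigma^2/\epsilon^4$ calls. There is an instance satisfying Assumptions 5.1 and 5.2(i), with gap at most $\Delta_1$, Gaussian noise and $\sum_\ell\sigma_\ell(X)\le\sigma$, on which its output has $\mathbb E\|\nabla f(\hat X)\|_*>\epsilon$.*

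The Euclidean norm and the entrywise $\ell_1$ norm admit $k\ge cd$ (Figiel et al., 1977). For these dual norms, (3) is optimal up to logarithms when $\tilde\Omega(\Delta_1L/\epsilon^2)\le d\le\sigma^2/\epsilon^2$.

### 5.1 Proof Outline

Theorem 5.3 rests on three lemmas, proved in Appendix B. Appendices C and D prove the theorems. Throughout this subsection the hypotheses of Theorem 5.3 are in force.

Let $Q$ be the law of a reference. By symmetry, a signal is distributed as $g+z$ with $z\sim Q$. The law $Q$ is symmetric, and $\mathbb E\|z\|_*\le\sigma$. In a given round, in $S_j$-coordinates, define
$$R=\mathbb E[\rho\rho^\top]+I/d,\qquad M=\mathbb E[\rho\gamma^\top],\qquad B=M^\top R^{-1}M,$$
where $\rho=\rho(z+\gamma)$. The first lemma says that the regression explains a constant fraction of the Gaussian, measured with the weights $A$.

**Lemma 5.6.** *If $Q(\mathcal K)\ge1/2$ and $\Phi(S_j)>2d$, then*
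$$0\preceq B\preceq I,\qquad\operatorname{tr}A\ge\Phi(S_j)/2,\qquad\operatorname{tr}(AB)\ge\operatorname{tr}A/400 .$$

It follows that $\Phi$ decreases geometrically.

**Lemma 5.7.** *Fix $r>0$ with $Q(\mathcal K)\ge1/2$. With probability at least $0.99$ over the draws in step (d), the final covariance has width at most $12\kappa r$, and every round that reaches step (d) satisfies*
$$0\preceq\hat B\preceq\tfrac32I,\qquad\|\Gamma R^{1/2}\|_{\rm op}\le2,\qquad\|\hat B-\Gamma M\|_{\rm op}\le8/J.\tag{4}$$

It remains to show that the error follows $S_j$. A covariance bound would not control a general norm, so we compare the error with a Gaussian in all seminorms at once. For a random vector $e$, define
$$[\![e]\!]_S=\inf\big\{\alpha\ge0:\ \mathbb E\,\pi(e)\le\alpha\,\mathbb E\,\pi(S^{1/2}\gamma)\text{ for every seminorm }\pi\big\}.$$

**Lemma 5.8.** *Let $\psi:\mathbb R^d\to\mathbb R^d$ be odd, with $|\psi|^2\le4d$ and $\mathbb E[\psi(z+\gamma)\psi(z+\gamma)^\top]\preceq4I$. Put $H=\mathbb E[\psi(z+\gamma)\gamma^\top]$. Let $N\ge d\log(2d)$ and $a^2\le1/(8\log(2d))$. Let $(z_i,\gamma_i)$ be i.i.d. copies of $(z,\gamma)$, and let $e$ be independent of them with $|e|\le a$. Then*
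$$\Big[\!\!\Big[\frac1N\sum_{i=1}^N\psi(e+z_i+\gamma_i)-He\Big]\!\!\Big]_I\le Ca\,[\![e]\!]_I+\frac C{\sqrt N}.$$

By Lemma 5.8, the error $e_j=g-m_j$ satisfies $[\![e_j]\!]_{S_j}\le CJ/\sqrt N$ as long as it stays small in $S_j$-coordinates. The condition $n\gtrsim d\log^{14}n$ keeps it small. Multiplying by the final width gives Theorem 5.3.

## 6 Conclusion

Under symmetric noise, the layerwise dual-norm noise levels control the $\epsilon^{-4}$ term of the complexity in every geometry, up to logarithms. The polynomial dependence on dimension moves to the $\epsilon^{-2}$ term. The same holds for skewed, finite-variance noise whose law does not depend on the iterate.

We do not know whether some norm requires the additive $d$ in (3). We also have not studied the running time of the estimator or tested it empirically.

## Appendix A. Technical Lemmas

Lemmas A.1–A.5 are known, and we use them without proof.

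**Lemma A.1 (Gaussian comparison).** If $0\preceq S\preceq S'$ and $h$ is convex and nonnegative, then $\mathbb Eh(S^{1/2}\gamma)\le\mathbb Eh(S'^{1/2}\gamma)$.

**Lemma A.2 ($K$-convexity; Pisier, 1989, Chapters 2–3).** For every pair of dual norms on $\mathbb R^d$ and every $d\times d$ matrix $Y$,
$$\big(\mathbb E\|Y\gamma\|^2\big)^{1/2}\le\kappa\,\sup\big\{\operatorname{tr}(Y^\top U):\ \mathbb E\|U\gamma\|_*^2\le1\big\},\qquad\kappa=C\log(d+1).$$

**Lemma A.3 (Sub-Gaussian comparison; Talagrand, 2014, Chapter 2).** Let $\mathcal U\subset\mathbb R^d$ be compact, convex and symmetric. Let $(Z_u)_{u\in\mathcal U}$ be a continuous process with $Z_0=0$ and $\|Z_u-Z_v\|_{\psi_2}\le|u-v|$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then $\mathbb E\sup_u|Z_u|\le C\,\mathbb E\sup_u\langle u,\gamma\rangle$.

**Lemma A.4 (Rudelson, 1999; see also Tropp, 2016).** Let $v_1,\dots,v_N\in\mathbb R^k$ be i.i.d. with $\Sigma=\mathbb Ev_1v_1^\top$, and put $\beta=N^{-1}\log(2k)\,\mathbb E\max_i|v_i|^2$. Then
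$$\mathbb E\Big\|\frac1N\sum_iv_iv_i^\top-\Sigma\Big\|_{\rm op}\le C\big(\beta+\sqrt{\beta\|\Sigma\|_{\rm op}}\big).$$

**Lemma A.5 (Lieb and Thirring, 1976).** For $U,Y\succeq0$ and $q\ge1$, we have $\operatorname{tr}((UYU)^q)\le\operatorname{tr}(U^{2q}Y^q)$.

**Lemma A.6.** The quantity $[\![\cdot]\!]_S$ satisfies the triangle inequality, and it does not increase when its argument is multiplied by an indicator. Moreover:

1. If $U$ is a fixed matrix and $USU^\top\preceq\lambda^2S'$, then $[\![Ue]\!]_{S'}\le\lambda[\![e]\!]_S$.
2. We have $\mathbb E|e|/\sqrt d\le[\![e]\!]_I\le\sqrt{\pi/2}\;\mathbb E|e|$.

*Proof.* The first two claims follow from the definition. For item 1, apply the definition to a seminorm composed with $U$, and use Lemma A.1. For the left side of item 2, take the Euclidean norm as the seminorm. For the right side, let $x$ be a unit vector. Lemma A.1 gives
$$\pi(x)\,\mathbb E|\langle x,\gamma\rangle|=\mathbb E\,\pi(xx^\top\gamma)\le\mathbb E\,\pi(\gamma)$$
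for every seminorm $\pi$. ∎

## Appendix B. Proofs of Section 5.1

### Proof of Lemma 5.6

We work in $S_j$-coordinates. Write $\Phi=\Phi(S_j)=\operatorname{tr}V^{-2q}$ and $\tau=\operatorname{tr}A$. Eigenvalues of $V$ above $1$ contribute at most $d$ to $\Phi$. Hence $\tau\ge\Phi-d\ge\Phi/2$.

For all $x,y$, Cauchy–Schwarz gives
$$y^\top Mx=\mathbb E[\langle y,\rho\rangle\langle\gamma,x\rangle]\le(y^\top Ry)^{1/2}|x| .$$
So $\|R^{-1/2}M\|_{\rm op}\le1$, and $0\preceq B\preceq I$.

**Step 1: the noise ball is thin under the weights $A$.** Consider $h(U)=\operatorname{tr}((UU^\top)^{-q})$ on the convex set of all square matrices $U$ with $(\mathbb E\|U\gamma\|_*^2)^{1/2}\le8\kappa r$. The objective and the constraint depend only on $UU^\top$, so $V$ is a minimizer.

Since $\nabla h(V)=-2qV^{-2q-1}$, first-order optimality gives $\operatorname{tr}(V^{-2q-1}U)\le\Phi$ for every feasible $U$. Lemma A.2 then yields
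$$\big(\mathbb E\|V^{-2q-1}\gamma\|^2\big)^{1/2}\le\frac{\Phi}{8r}.$$
By the definition of $P$, we have $A^2\preceq V^{-4q-2}$. Lemma A.1 therefore gives
$$2r\,\mathbb E\|A\gamma\|\le\Phi/4\le\tau/2.\tag{5}$$

**Step 2: the residual correlates with the Gaussian.** Let $\phi(v)$ be the Euclidean distance from $A^{1/2}v$ to $A^{1/2}\mathcal K$. This function is convex, and $A^{1/2}\rho(v)$ is a subgradient at $v$. For every fixed $z$, convexity and Jensen's inequality give
$$\mathbb E_\gamma\langle\rho(z+\gamma),A^{1/2}\gamma\rangle\ge\mathbb E_\gamma\phi(z+\gamma)-\phi(z)\ge0.\tag{6}$$

Now fix $z\in\mathcal K$, so that $\phi(z)=0$. Put $b=|A^{1/2}\gamma|$ and $D=\phi(z+\gamma)$, and note that $D\le b$. For every $x\in\mathcal K$,
$$b\,|A^{1/2}(z+\gamma-x)|\ge\langle A\gamma,\ z+\gamma-x\rangle\ge b^2-2r\|A\gamma\| .$$
Minimizing over $x$ and using (5), we get $\mathbb E[bD]\ge\tau/2$.

We have $\mathbb Eb^2=\tau$ and $\mathbb Eb^4\le3\tau^2$, so $\mathbb Eb^3\le\sqrt3\,\tau^{3/2}$. Therefore
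$$\tau^2/4\le\mathbb E[b^2D]\;\mathbb ED\le\sqrt3\,\tau^{3/2}\,\mathbb ED,$$
and $\mathbb ED\ge\sqrt\tau/7$. Averaging (6) over $z\sim Q$ and using $Q(\mathcal K)\ge1/2$ gives $\operatorname{tr}(MA^{1/2})\ge\sqrt\tau/14$.

**Step 3: from correlation to explained variance.** Since $|\rho|\le1$, we have $\operatorname{tr}R\le2$. Cauchy–Schwarz for the trace inner product gives
$$\frac{\tau}{196}\le\big(\operatorname{tr}(MA^{1/2})\big)^2\le\operatorname{tr}R\cdot\|R^{-1/2}MA^{1/2}\|_F^2\le2\operatorname{tr}(AB).\qquad∎$$

### Proof of Lemma 5.7

By taking the constant in the hypothesis on $n$ large enough, we may assume
$$N\ge C_0J^6d\tag{7}$$
for any prescribed universal constant $C_0$.

**Step 1: accuracy of the regression.** Fix a round, and condition on the earlier draws in step (d). The vector $v=(R^{-1/2}\rho,\gamma)\in\mathbb R^{2d}$ satisfies $\mathbb Evv^\top\preceq2I$. Since $R\succeq I/d$, it also satisfies $|v|^2\le d+|\gamma|^2$.

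Lemma A.4 thus applies with $\beta\le Cd\log^2n/N$. By (7) and Markov's inequality, with probability at least $1-1/(100J)$,
$$\|R^{-1/2}\hat RR^{-1/2}-I\|_{\rm op}\le1/J,\qquad\|R^{-1/2}(\hat M-M)\|_{\rm op}\le1/J .$$
With probability at least $0.99$ these bounds hold in all rounds. We work on that event.

Put $E_0=R^{-1/2}M$, $E_1=R^{-1/2}\hat M$ and $E_2=R^{1/2}\hat R^{-1}R^{1/2}$. Then
$$\Gamma R^{1/2}=E_1^\top E_2,\qquad\Gamma M=E_1^\top E_2E_0,\qquad\hat B=E_1^\top E_2E_1,\qquad B=E_0^\top E_0 .$$
Since $\|E_0\|_{\rm op}\le1$, we have $\|E_1^\top E_2\|_{\rm op}\le2$. Both $\Gamma M$ and $\hat B$ are within $4/J$ of $B$ in operator norm, and $\hat B\succeq0$. This proves (4). In particular, the algorithm does not return in step (d).

**Step 2: decrease of the potential.** By Lemma 5.6 and $J\ge12000$,
$$\operatorname{tr}(A\hat B)\ge\Big(\frac1{400}-\frac4J\Big)\operatorname{tr}A\ge\frac{\Phi(S_j)}{1000}.$$
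Let $Y=I-\hat B/2$, so that $0\preceq Y^q\preceq Y$. We use $V^2$ as a feasible point in (1). Lemma A.5 and $V^{-2q}\succeq A$ give
$$\Phi(S_{j+1})\le\operatorname{tr}\big((V^{-1}YV^{-1})^q\big)\le\operatorname{tr}(V^{-2q}Y)\le\Phi(S_j)-\tfrac12\operatorname{tr}(A\hat B)\le\Big(1-\frac1{2000}\Big)\Phi(S_j).$$

**Step 3: termination.** We have $W(S_0)\le rd\sqrt N$. Taking $S'$ proportional to $S_0$ in (1) gives $\Phi(S_0)\le d(d^2N)^q\le dn^{3q}$. Since $q\le2\log n$, we have $J\ge6000\,q\log n$. The final covariance $S$ therefore satisfies $\Phi(S)\le2d$.

If $S'$ attains $\Phi(S)$, then $S\preceq(2d)^{1/q}S'\preceq2S'$. By Lemma A.1, $W(S)\le8\sqrt2\,\kappa r\le12\kappa r$. ∎

### Proof of Lemma 5.8

Fix a seminorm $\pi$. Write $\pi(x)=\sup_{u\in\mathcal U}\langle u,x\rangle$, with $\mathcal U$ compact, convex and symmetric. Let $\bar\psi(x)=\mathbb E\psi(x+z+\gamma)$. We bound the nonlinearity $\bar\psi(e)-He$ and the sampling error separately.

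**Step 1: nonlinearity.** The function $h_u(y)=\mathbb E_z\langle u,\psi(z+y)\rangle$ satisfies $\mathbb Eh_u(\gamma)^2\le4|u|^2$. Its Hermite expansion gives symmetric tensors $C_k(u)$, linear in $u$, such that
$$\langle u,\bar\psi(x)\rangle=\sum_{k\ge0}\frac{\langle C_k(u),x^{\otimes k}\rangle}{\sqrt{k!}},\qquad\sum_k\|C_k(u)\|_F^2\le4|u|^2 .$$
The term $k=0$ vanishes, because $\psi$ is odd and $z+\gamma$ is symmetric. The term $k=1$ equals $\langle u,Hx\rangle$.

Let $C_k(u)[x]$ denote contraction with $x$ in one slot, and define $\mathcal T_ux=(C_k(u)[x])_{k\ge2}$. This is a linear map from $\mathbb R^d$ to a Hilbert space. It is linear in $u$ and has Hilbert–Schmidt norm at most $2|u|$. For $|x|\le a\le1$, Cauchy–Schwarz gives
$$|\langle u,\bar\psi(x)-Hx\rangle|\le\Big(\sum_{k\ge2}\frac{a^{2(k-1)}}{k!}\Big)^{1/2}|\mathcal T_ux|\le a\,|\mathcal T_ux| .$$
Hence $\pi(\bar\psi(x)-Hx)\le a\,\pi'(x)$, where $\pi'(x)=\sup_{u\in\mathcal U}|\mathcal T_ux|$ is again a seminorm.

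The increments of the process $u\mapsto|\mathcal T_u\gamma|$ are bounded by $|\mathcal T_{u-v}\gamma|$. The square of this variable is a weighted sum of squared standard Gaussians, with total weight at most $4|u-v|^2$. Its sub-Gaussian norm is therefore at most $C|u-v|$. Lemma A.3 gives $\mathbb E\pi'(\gamma)\le C\,\mathbb E\pi(\gamma)$, and so
$$\mathbb E\,\pi(\bar\psi(e)-He)\le a\,\mathbb E\pi'(e)\le Ca\,[\![e]\!]_I\,\mathbb E\pi(\gamma).\tag{8}$$

**Step 2: sampling error.** Condition on $e=x$, and let $\psi_i=\psi(x+z_i+\gamma_i)$. For a unit vector $u$, a Gaussian change of measure gives
$$\mathbb E\langle u,\psi_1\rangle^2=\mathbb E\Big[\langle u,\psi(z+\gamma)\rangle^2\exp\big(\langle x,\gamma\rangle-|x|^2/2\big)\Big].$$
The event $\{\langle x,\gamma\rangle\le1\}$ contributes at most $12$. Its complement contributes at most
$$4d\;\mathbb P(\langle x,\gamma+x\rangle>1)\le4d\exp\big(-1/(8a^2)\big)\le2 .$$
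Thus $\mathbb E\psi_1\psi_1^\top\preceq14I$. Since $|\psi_i|^2\le4d$ and $N\ge d\log(2d)$, Lemma A.4 gives $\mathbb E\|\sum_i\psi_i\psi_i^\top\|_{\rm op}\le CN$.

Let $\omega_i$ be independent standard scalar Gaussians. Symmetrization and Lemma A.1 give
$$\mathbb E\,\pi\Big(\frac1N\sum_i\psi_i-\bar\psi(x)\Big)\le\frac CN\,\mathbb E\,\pi\Big(\sum_i\omega_i\psi_i\Big)\le\frac CN\,\mathbb E\Big\|\sum_i\psi_i\psi_i^\top\Big\|_{\rm op}^{1/2}\,\mathbb E\pi(\gamma)\le\frac C{\sqrt N}\,\mathbb E\pi(\gamma).$$
Averaging over $e$ and adding (8) proves the lemma. ∎

## Appendix C. Proofs of Theorems 5.3 and 5.4

### Proof of Theorem 5.3

If $\sigma=0$, the algorithm returns $g$, so assume $\sigma>0$. Let $e_j=g-m_j$. The initialization has three properties:

- $Q(\mathcal K)\ge1/2$, except with probability at most $2^{-100}$.
- $r\le10^4\sigma$, except with probability at most $0.01$, because $\mathbb Er\le100\sigma$.
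- The event $\mathcal G_0=\{\|e_0\|_*\le r\}$ fails with probability at most $1/101$, by exchangeability.

If $r=0$, the output is exact on $\mathcal G_0$. So assume $r>0$ and $Q(\mathcal K)\ge1/2$.

Condition on all references and on the Gaussians of step (d), and suppose the event of Lemma 5.7 holds. This fixes the covariances, the maps $\Gamma\rho$ and the number of rounds. The signals and the Gaussians of step (e) are independent of what we have conditioned on.

Define
$$\mathcal G_{j+1}=\mathcal G_j\cap\{|S_j^{-1/2}e_j|\le1/J\},\qquad\alpha_j=[\![e_j\mathbf 1_{\mathcal G_j}]\!]_{S_j}.$$
By the choice of $S_0$ and Lemma A.6, $\alpha_0\le2/\sqrt N$.

Consider round $j$ in $S_j$-coordinates, and let $\psi=\Gamma\rho$. This map is odd, because $\mathcal K$ is symmetric. By (4) and $R\succeq I/d$, it satisfies the hypotheses of Lemma 5.8, with $H=\Gamma M$.

Put $e=e_j\mathbf 1_{\mathcal G_{j+1}}$ and $Z=N^{-1}\sum_i\psi(e+y_i-g+\gamma_i')$. With $Y=S_{j+1}=I-\hat B/2$, we have on $\mathcal G_{j+1}$
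$$e_{j+1}=Ye+\tfrac12(\hat B-\Gamma M)e-\tfrac12(Z-\Gamma Me).$$
Since $Y^2\preceq Y$, Lemma A.6 gives $[\![Ye]\!]_Y\le[\![e]\!]_I\le\alpha_j$. Since $Y\succeq I/4$, it also gives $[\![\cdot]\!]_Y\le2[\![\cdot]\!]_I$. We bound the second term by (4), and the third by Lemma 5.8 with $a=1/J$. This yields
$$\alpha_{j+1}\le(1+C/J)\,\alpha_j+C/\sqrt N .$$
Hence $\alpha_j\le CJ/\sqrt N$ throughout the run.

By Lemma A.6 and Markov's inequality, $\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le J\sqrt d\,\alpha_j$. The sum over all rounds is at most $CJ^3\sqrt{d/N}$, which is at most $0.01$ by (7).

At the final index $j$, take the dual norm as the seminorm. Lemma 5.7 gives
$$\mathbb E\big[\|e_j\|_*\mathbf 1_{\mathcal G_j}\big]\le\alpha_jW(S_j)\le\frac{CJ\kappa r}{\sqrt N}\le\frac{Cr\log^4n}{\sqrt n}.$$
Markov's inequality turns this into a bound that fails with probability at most $0.01$. All the failure probabilities sum to less than $0.1$. Substituting $r\le10^4\sigma$ completes the proof. ∎

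### Proof of Theorem 5.4

**(a)** Condition on the past, and fix a layer. Write $g=\nabla_\ell f(X_t)$ and $O=\mathrm{LMO}(\hat G_t^\ell)$. We always have both
$$\langle g,O\rangle\le-\|g\|_*+2\|\hat G_t^\ell-g\|_*\qquad\text{and}\qquad\langle g,O\rangle\le\|g\|_* .$$
Use the first bound on the success event of Theorem 5.3 and the second on its complement. This gives
$$\mathbb E\langle g,O\rangle\le-0.8\,\|g\|_*+\frac{C\sigma_\ell(X_t)\log^4n}{\sqrt n}.$$
No union bound over layers or steps is needed. Summing over layers and using Assumption 5.1,
$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-0.8\,\eta\,\mathbb E\|\nabla f(X_t)\|_*+\frac{C\eta\log^4n}{\sqrt n}\sum_\ell\mathbb E\sigma_\ell(X_t)+\frac{L\eta^2}2 .$$
Summing over $t$ and substituting $\eta$ proves (2). For (3), take $T=\lceil16\Delta_1L/\epsilon^2\rceil$ and $n=\tilde O(d+\sigma^2/\epsilon^2)$.

**(b)** The difference of independent gradients at $X_t$ and $X_1$ is symmetric about $\nabla_\ell f(X_t)-\nabla_\ell f(X_1)$. Its noise has mean dual norm at most $2\sigma_\ell$, so Theorem 5.3 applies.

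In coordinates where $|x|\le\|x\|_{(\ell)*}\le\sqrt d\,|x|$, a variance computation gives
$$\mathbb E\|\bar G^\ell-\nabla_\ell f(X_1)\|_{(\ell)*}\le\sigma_\ell\sqrt{d/n_0}.$$
Adding this error to the argument for (a) contributes at most $2.5\,\sigma\sqrt{d/n_0}$ to (2). The method makes $2nT+n_0$ calls, and $n_0=\lceil Cd\sigma^2/\epsilon^2\rceil$ suffices. ∎

## Appendix D. Proof of Theorem 5.5

We use a chain in the style of Carmon et al. (2020). Hiding each link in a random sign vector, and the change of measure below, follow Zhang and Lin (2026), who credit the sign encoding to Jin. Our oracle has purely Gaussian noise.

**The function.** Let $y=(y_0,\dots,y_{K+1})$, with blocks in $\mathbb R^b$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Set
$$s_j=\sqrt{1+|y_j|^2},\qquad u_j=\langle\theta_j,y_j\rangle/s_j .$$
Fix a smooth function $\chi$ with $0\le\chi'\le5$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. With the convention $u_0=1$, define
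$$h(y)=\tfrac12|y|^2-16\sum_{j=1}^K\chi(u_{j-1})(1+u_j).$$
Then $h(0)-\inf h\le32K$. Each summand involves two adjacent blocks and has a universally bounded Hessian. So $\nabla h$ is $L_0$-Lipschitz for a universal constant $L_0$.

**The gradient is large unless the chain is finished.** Suppose $u_K\le1/4$. Let $j\ge1$ be the first index with $u_j\le1/2$. Then
$$\nabla_jh=y_j-\frac{\lambda}{s_j}\Big(\theta_j-\frac{u_jy_j}{s_j}\Big)\quad\text{for some }\lambda\in[16,176].$$
Its component along $\theta_j$ is $s_ju_j-\lambda(1-u_j^2)/s_j$. There are three cases.

- If $u_j<-1/2$, this component is at most $-1/2$.
- If $|u_j|\le1/2$ and $s_j\le4$, it is at most $-1$.
- If $s_j>4$, the component along $y_j/|y_j|$ is at least $|y_j|-\lambda/s_j^3\ge\sqrt{15}-176/64>1$.

In every case $|\nabla h(y)|\ge1/2$.

**The oracle.** Let $\mathrm{prog}(y)=\max\{j\in\{0,\dots,K\}:u_j>1/4\}$. The oracle adds noise $\mathcal N(0,\nu^2I/(2b))$ to blocks $\mathrm{prog}(y)$ and $\mathrm{prog}(y)+1$ of $\nabla h(y)$.

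Let oracle $j$ be the same oracle with $\theta_j,\dots,\theta_K$ replaced by zero. At a point with $\mathrm{prog}(y)<j$, the two oracles have the same covariance, and their means differ by $16\nabla[\chi(u_{j-1})u_j]$. This difference vanishes unless $\mathrm{prog}(y)=j-1$. In that case it lies in the two noisy blocks and has norm at most $96$, so the KL divergence is at most $96^2b/\nu^2$.

**The information bound.** Suppose the algorithm makes at most $m$ calls, and count its output as one more query. Let $\mathcal E_j$ be the event that some query has $\mathrm{prog}\ge j$. Let $n_j$ be the number of calls with $\mathrm{prog}=j-1$. Both are defined using the true signs.

Under oracle $j$, the queries are independent of $\theta_j,\dots,\theta_K$. Hoeffding's inequality then bounds the probability of $\mathcal E_j$ by $K(m+1)\exp(-b/32)$. This is at most $\exp(-b/64)$ for $b=512+\lceil64\log(K(m+1))\rceil$.

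Compare the true oracle with oracle $j$ through the joint law of the signs, the algorithm's seed, and the responses received before the first query with $\mathrm{prog}\ge j$. The chain rule for KL divergence and data processing give, under the true oracle,
$$\frac b{64}\,\mathbb P(\mathcal E_j)\le\frac{96^2b}{\nu^2}\,\mathbb En_j+\log2 .$$
Some $j$ has $\mathbb En_j\le m/K$, and $\mathcal E_K\subseteq\mathcal E_j$. Hence $\mathbb P(\mathcal E_K)\le1/4$ whenever $m\le cK\nu^2$. The output then satisfies $|\nabla h|\ge1/2$ with probability at least $3/4$.

**Scaling.** Set
$$s=\frac{16L_0\epsilon}L,\qquad K=\Big\lfloor\frac{\Delta_1L}{2048L_0\epsilon^2}\Big\rfloor,\qquad\nu=\frac\sigma{8\epsilon}.$$
The hypotheses give $K\ge1$ and $k\ge(K+2)b$. Restrict $E$ to $(K+2)b$ coordinates, and define
$$f(X)=4\epsilon s\,h\big(E^\top(X-X_1)/s\big).$$
Its oracle returns $4\epsilon E$ times the response for $h$.

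Since $|E^\top X|\le2\|X\|$, the function $f$ satisfies Assumption 5.1. Its gap is at most $128\epsilon sK\le\Delta_1$. Its noise is centered Gaussian, with mean dual norm at most $8\epsilon\nu=\sigma$.

Any algorithm for $f$ induces one for $h$. With at most $c\Delta_1L\sigma^2/\epsilon^4$ calls, its output therefore has $\|\nabla f(\hat X)\|_*\ge2\epsilon$ with probability at least $3/4$. Averaging over the signs, some fixed choice of $\theta$ gives $\mathbb E\|\nabla f(\hat X)\|_*>\epsilon$. ∎
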